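# An averaged spectral method with the sandwich rate for heavy-tailed corrupted regression with unknown covariance & heterogeneous noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression model $y=\langle x,b^*\rangle+\xi$ in $\mathbb R^p$ when an adversary replaces up to $\epsilon n$ of $n$ observations. The feature $x$ is $L^4$–$L^2$ hypercontractive with constant $L$, and its unknown covariance $\Sigma$ has condition number at most $\kappa$. The vector $\xi x$ only needs to be centered with a finite, unknown covariance $\Xi$. Oliveira, Rico and Thompson obtained the $\ell_2$-rate $\|\Sigma^{-1}\|\|\Xi\|^{1/2}(p/n+\log(1/\delta)/n+\epsilon)^{1/2}$ for this problem. We replace it by the efficiency bound, which is governed by the sandwich covariance $V=\Sigma^{-1}\Xi\Sigma^{-1}$. For any $\tau\in(0,1]$, with probability $1-\delta$, our error is at most
$$(1+\tau)\sqrt{\frac{\operatorname{tr}V}{n}}+\frac{C}{\tau}\sqrt{\|V\|\Big(\epsilon+\frac{\log(20/\delta)}{n}\Big)}$$
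plus a second-order term proportional to $p/n$. For fixed $\tau$ we need $n\gtrsim L^4\kappa(p+\log(1/\delta))$ and $\epsilon\lesssim 1/(L^4\kappa)$, which saves a factor $\kappa$ in both earlier conditions and removes a logarithm. This bound is attained in polynomial time under a further condition on $(n,\epsilon,\delta)$. Without that condition, a polynomial-time spectral estimator still improves the earlier theorem on its whole range, and it attains a bound of the same form when $\kappa$ is bounded.

## 1 Introduction

On a clean sample, least squares is asymptotically normal with covariance $V/n$, where
$$V:=\Sigma^{-1}\Xi\Sigma^{-1},\qquad \Sigma:=\mathbb E[xx^\top],\qquad \Xi:=\mathbb E[\xi^2xx^\top].$$
When the noise may depend on the features in an arbitrary way, no estimator has a better limit in the local minimax sense [31]. In finite samples, however, heavy tails spoil the confidence of least squares, and one outlier can move it anywhere. It is natural to ask whether a tractable estimator can resist both and keep the accuracy described by $V$.

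Oliveira, Rico and Thompson [23, Theorem 1.1] gave a spectral estimator for this setting. With $\mu^2=\|\Sigma^{-1}\|$, it satisfies, with probability $1-\delta$,
$$\|\hat b-b^*\|_2\lesssim\mu^2\|\Xi\|^{1/2}\Big(\frac{p+\log(M/\delta)}{n}+\epsilon\Big)^{1/2},\tag{1.1}$$
provided $n\gtrsim L^4\kappa^2(p\log p+\log(M/\delta))$ and $\epsilon\lesssim1/(L^4\kappa^2)$. Here $M$ is logarithmic in a known upper bound on $\|\Xi\|$. The rate (1.1) charges every direction with the largest noise and the smallest eigenvalue, so it can exceed the accuracy of clean least squares by an unbounded factor. We improve this theorem in the following ways, with no new distributional assumption.

a) *The sandwich rate, with leading constant one.* The quantities $\mu^4\|\Xi\|p$ and $\mu^4\|\Xi\|$ are replaced by $\operatorname{tr}V$ and $\|V\|$, up to a second-order term. The constant in front of $\sqrt{\operatorname{tr}V/n}$ can be taken arbitrarily close to one. Both first-order terms are necessary near every distribution in the model.

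b) *Weaker conditions.* The factor $\kappa^2$ becomes $\kappa$ in the sample size and in the breakdown point, and $p\log p$ becomes $p$.

c) *Tractability.* Our basic estimator uses one linear program and polynomially many leading eigenvectors. It achieves (b) for every $\kappa$, and (a) with constants depending on $\kappa$. To make those constants absolute we add a preconditioner. It can always be computed under (b), and in polynomial time under condition (1.5) below.

d) *Unknown noise level.* No bound on $\Xi$ is used, and the term $\log M$ disappears.

We are not aware of an earlier regression estimator, tractable or not, with guarantee (a) under these moment assumptions and adversarial contamination.

### 1.1 Related work

Robust gradient methods [27, 9, 6] tolerate $\epsilon\lesssim\kappa^{-2}$. Jambulapati, Li, Schramm and Tian [16] reached $\epsilon\lesssim\kappa^{-1}$ and prediction error $\sigma\sqrt{\kappa\epsilon}$ from $\tilde O(p^2/\epsilon^3+p/\epsilon^4)$ samples, for independent noise of variance $\sigma^2$. Adil, Błasiok, Chen and Sridharan [2] recently lowered this to $\tilde O(p/\epsilon^4)$ for Gaussian features. Theorem 1.2 gives the same error and breakdown point from $O(p/\epsilon)$ samples with heavy-tailed features. Those two algorithms run in nearly linear time, which we do not claim for ours.

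Other tractable methods assume a known or well-conditioned covariance [7, 25], or use sum-of-squares certificates and larger samples [3, 15]. Noise of infinite variance is treated in [29]. None of these results gives an $\ell_2$-bound in terms of $V$. Distribution-dependent bounds on the excess risk are known up to constant factors, under light tails [28] and for trimmed estimators with no known polynomial-time implementation [21].

Leading constants have been studied for mean estimation [19, 14]. Lee and Valiant [19] obtain the constant $1+o(1)$ without outliers, when the effective rank is much larger than $\log^2(1/\delta)$, by discarding a well-chosen number of points. We also discard many more points than are corrupted. In regression, however, the vectors $\Sigma^{-1}\xi_ix_i$ are not observed. Splitting the sample does not produce an independent pilot estimate, because the adversary sees both halves. We therefore need a bound with constant one that is uniform over parameters and trimming weights.

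Our method is averaged gradient descent with spectrally filtered gradients. The following ingredients come from earlier work.

- The filter is that of [10, 12], and filtered gradients appear in [27, 9]. The initialization follows [25].
- Descent with relative gradient errors and averaging of iterates are classical [26].
- The PAC-Bayesian treatment of bilinear forms is due to Catoni and Giulini [5]; see also [1, 22]. Gaussian rounding and minimax duality are used as in [8, 11].
- Lemma 3.2 uses the entropy method, with a function that varies along Herbst's argument as in [32, 17]. Panchenko [24] proved a related self-normalized inequality in which the empirical variance is maximized over the class.
- The polynomial-time preconditioner tests a matrix on the data points themselves, an idea from [13, 15]. The threshold $\epsilon\asymp p^{-1/2}$ appears in [15] with larger samples.

### 1.2 Framework

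**Assumption 1 (Heavy tails).** The pair $(y,x)$ satisfies $y=\langle x,b^*\rangle+\xi$, where $\mathbb E[\xi x]=0$ and $\Xi$ is finite. For known $\mu,\lambda>0$ we have $\mu^{-2}I\preceq\Sigma\preceq\lambda I$, and we set $\kappa:=\mu^2\lambda$. For some $L\ge1$ and all $v$, $\mathbb E\langle x,v\rangle^4\le L^4(v^\top\Sigma v)^2$.

**Assumption 2 (Adversarial contamination).** We observe $(\tilde y_i,\tilde x_i)_{i\le n}$. It agrees with an iid sample $(y_i,x_i)_{i\le n}$ of $(y,x)$ outside a set $\mathcal O$ with $|\mathcal O|\le\epsilon n$. The set $\mathcal O$ and the replacements may depend on the whole clean sample.

**Theorem 1.1.** *There is an absolute constant $\mathsf C$ with the following property. Grant Assumptions 1 and 2. Let $\delta\in(0,1)$ and $\tau\in(0,1]$, and let $k$ be an integer with*
$$k\ge\epsilon n+\log(20/\delta),\qquad n\ge\mathsf C\,L^4\kappa\,\tau^{-4}\,\frac{(p+k)^2}{k}.\tag{1.2}$$

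*(i) There is a deterministic polynomial-time estimator, with inputs the sample and $(k,\tau,\mu,\lambda)$, such that with probability at least $1-\delta$,*
$$\|\hat b-b^*\|_2\le\sqrt{\frac{\operatorname{tr}V}{n}}+\frac{\mathsf C}{\tau}\sqrt{\frac{\|V\|k}{n}}+\mu^2\Big(\tau\sqrt{\frac{\operatorname{tr}\Xi}{n}}+\mathsf C\sqrt{\frac{\|\Xi\|k}{n}}\Big).\tag{1.3}$$

*(ii) A preconditioned version of this estimator satisfies, with probability at least $1-\delta$,*
$$\|\hat b-b^*\|_2\le(1+\tau)\sqrt{\frac{\operatorname{tr}V}{n}}+\frac{\mathsf C}{\tau}\sqrt{\frac{\|V\|k}{n}}.\tag{1.4}$$
*It is computable in time $(2\kappa)^{O(p)}\mathrm{poly}(n)$. Given also $\ell:=\lceil\epsilon n+\log(20p/\delta)\rceil$, it is computable in polynomial time whenever*
$$n\ge\mathsf C\,L^4\kappa^2\sqrt{p\ell\,(p\log(2p)+\ell)}.\tag{1.5}$$

**Theorem 1.2 (Prediction error).** *Theorem 1.1 remains true if $\|\hat b-b^*\|_2$ is replaced by $\|\Sigma^{1/2}(\hat b-b^*)\|_2$, $V$ by $\Sigma^{-1/2}\Xi\Sigma^{-1/2}$, and the factor $\mu^2$ in (1.3) by $\mu$.*

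*Remark 1 (Choice of $k$).* Put $K:=\mathsf CL^4\kappa\tau^{-4}$ and $k_0:=\lceil\epsilon n+\log(20/\delta)\rceil$, and suppose $n\ge4K(p+k_0)$. Since $(p+k)^2/k\le2p^2/k+2k$, condition (1.2) holds whenever
$$\max\{k_0,4Kp^2/n\}\le k\le p+k_0.$$
Take $\tau=1$ and the largest such $k$, a choice that does not involve $L$. Then (1.3) gives (1.1) with $M=1$, under the weaker conditions in (b). With the smallest such $k$, (1.4) becomes
$$\|\hat b-b^*\|_2\le(1+\tau)\sqrt{\frac{\operatorname{tr}V}{n}}+\frac{C\|V\|^{1/2}}{\tau}\Big(\sqrt{\epsilon+\frac{\log(20/\delta)}{n}}+\frac{L^2\sqrt\kappa}{\tau^2}\cdot\frac pn\Big).$$

*Remark 2 (Size of the gain).* Let $\Xi=\sigma^2\Sigma$ and $\Sigma=\operatorname{diag}(1,\kappa,\dots,\kappa)$, with $p\ge\kappa$. Compared with (1.1), the $\sqrt{p/n}$ term improves by a factor of order $\kappa$, and the $(\epsilon,\delta)$ term by $\sqrt\kappa$.

In general $\mu^4\operatorname{tr}\Xi\le\kappa^2\operatorname{tr}V$ and $\mu^4\|\Xi\|\le\kappa^2\|V\|$. Hence the right side of (1.3) is at most
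$$(1+\kappa\tau)\sqrt{\operatorname{tr}V/n}+\mathsf C(\kappa+\tau^{-1})\sqrt{\|V\|k/n}.$$
For bounded $L$ and $\kappa$, the polynomial-time estimator in (i) therefore achieves error $(1+o(1))\sqrt{\operatorname{tr}V/n}$ whenever $k_0+p^2/n=o(\operatorname{tr}V/\|V\|)$. For homogeneous noise this condition is just $k_0\ll p\ll n$. In that case heavy tails and $o(p)$ outliers cost nothing to first order.

We turn to optimality. The efficient influence function of $b^*$ is $\Sigma^{-1}\xi x$. By the local asymptotic minimax theorem [31, Theorem 25.21], the local worst-case tail of $\sqrt n\|\hat b-b^*\|_2$ is asymptotically at least that of $\|N(0,V)\|_2$, for any estimator. By the Poincaré and Chebyshev inequalities, the latter norm is at least $\sqrt{\operatorname{tr}V}-3\|V\|^{1/2}$ with probability at least $3/4$. So the leading constant cannot be lowered below one. The next result, proved in the Appendix, concerns the second term.

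**Proposition 1.3.** *Let $\mathbf P_0$ satisfy Assumption 1 with sandwich covariance $V$. Let $\delta\le1/4$, and suppose $\pi:=\frac12\max\{\epsilon,\frac1n\log\frac1{2\delta}\}\le\frac1{2L^4}$. There is a law $\mathbf P_1$ satisfying Assumption 1 with parameters $(\sqrt2L,\sqrt2\mu,\lambda)$, whose sandwich covariance obeys*
$$\|V_1\|\le16\|V\|,\qquad\operatorname{tr}V_1\le12\operatorname{tr}V+8L^4p\pi\|V\|,$$
*with the following property. Under one of the two laws and a suitable adversary, any given estimator has $\ell_2$-error at least $\frac12\sqrt{\pi\|V\|}$ with probability greater than $\delta$.*

*Remark 3 (What is not settled).* We do not know whether the term in $p/n$ is necessary, and we do not claim that (1.5) is sharp. There is evidence that some such condition is needed in polynomial time. The hard instances of [2] have $\Sigma=I-(1-1/\kappa)vv^\top$, $\|V\|\asymp\kappa$, and $b^*$ parallel to $v$ with norm of order $\kappa\sqrt\epsilon$. For large $\kappa$, an error of order $\sqrt{\|V\|\epsilon}$ would reveal the hidden direction $v$. For fixed $(\epsilon,\kappa)$, their statistical query lower bound indicates that this takes about $p^2$ samples.

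## 2 Notation

### 2.1 Basic notation

The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants with a subscript are fixed. For matrices, $\|\cdot\|$ is the operator norm. We write $\|v\|_\Sigma:=\|\Sigma^{1/2}v\|_2$, $v^{\otimes2}:=vv^\top$, $z:=\Sigma^{-1/2}x$ and $\psi(t):=\max\{-1,\min\{t,1\}\}$. Note that $|\psi(t)-t|\le t^2$. The weight vectors that discard total mass at most $d$ form the set
$$\mathcal W_d:=\Big\{w\in[0,1]^n:\sum_i(1-w_i)\le d\Big\}.$$

### 2.2 Some probabilistic tools

We use the following standard facts. In them, $X_1,\dots,X_n$ are iid and $\varepsilon_1,\dots,\varepsilon_n$ are independent random signs.

**(F1)** *Symmetrization and contraction* [18]. For 1-Lipschitz $\varphi$,
$$\mathbb E\sup_f\sum_i\big[\varphi(f(X_i))-\mathbb E\varphi(f(X_i))\big]\le2\,\mathbb E\sup_f\sum_i\varepsilon_if(X_i).$$

**(F2)** *Talagrand's inequality* [4, Chapter 12]. Suppose $|f|\le\theta$ and $\mathbb Ef^2\le\sigma^2$ throughout the class. Then $Z:=\sup_f\sum_i(f(X_i)-\mathbb Ef)$ is at most $2\mathbb EZ+C(\sigma\sqrt{nt}+\theta t)$ with probability at least $1-e^{-t}$.

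**(F3)** *Modified log-Sobolev inequality* [4, Theorem 6.15]. Let $U$ be a function of $X_1,\dots,X_n$, and let $U^{(i)}$ be its value after $X_i$ is resampled. Then
$$\operatorname{Ent}(e^U):=\mathbb E[Ue^U]-\mathbb Ee^U\log\mathbb Ee^U\le\sum_i\mathbb E\big[e^U(U-U^{(i)})_+^2\big].$$

**(F4)** *PAC-Bayesian inequality* [5]. Fix a prior $\rho_0$ and a bounded measurable $h$. With probability at least $1-e^{-t}$, all probability measures $\rho$ satisfy
$$\sum_i\int h(X_i,\vartheta)\,d\rho(\vartheta)\le n\int\log\mathbb Ee^{h(X_1,\vartheta)}\,d\rho(\vartheta)+\mathsf{KL}(\rho\|\rho_0)+t.$$

**(F5)** A polynomial $W$ of degree at most two in a Gaussian vector satisfies $\mathbb EW^4\le81(\mathbb EW^2)^2$ [20]. By the Paley–Zygmund inequality, $\min\{\mathbb EW^2,1\}\le648\,\mathbb E\psi(W)^2$.

**(F6)** *Matrix Bernstein inequality* [30, Theorem 6.1.1]. If $X_i\in\mathbb R^p$ and $\|X_i\|_2\le R$, then
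$$\mathbb E\Big\|\sum_i\varepsilon_iX_i^{\otimes2}\Big\|\le\sqrt{2n\big\|\mathbb E\|X_1\|_2^2X_1^{\otimes2}\big\|\log(2p)}+R^2\log(2p).$$

## 3 Concentration bounds

### 3.1 General bounds with leading constant one

In this subsection $M_1,\dots,M_n$ are iid centered vectors with finite covariance $\Gamma$. The two lemmas are proved in the Appendix.

**Lemma 3.1 (Worst trimming).** *For $d>0$,*
$$\mathbb E\max_{w\in\mathcal W_d}\Big\|\sum_iw_iM_i\Big\|_2\le\sqrt{n\operatorname{tr}\Gamma}+8\sqrt{nd\|\Gamma\|}.$$

**Lemma 3.2 (Self-normalized process).** *Let $X_1,\dots,X_n$ be iid. Let $\mathcal F$ be a finite family of tuples $f=(f_1,\dots,f_n)$ with $\sum_i\mathbb Ef_i(X_i)^2\le\sigma^2$, and let $s,t>0$. With probability at least $1-e^{-t}$, every $f\in\mathcal F$ satisfies*
$$\sum_if_i(X_i)\le\mathbb E\max_{f'\in\mathcal F}\sum_if'_i(X_i)+s\Big(\sigma^2+\sum_if_i(X_i)^2\Big)+\frac{2t}s.$$

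The empirical variance here is that of the individual $f$. This is the quantity that a spectral filter controls.

**Proposition 3.3 (Multiplier process).** *Let $d,t,\Lambda>0$ with $\Lambda\ge\|\Gamma\|$. With probability at least $1-e^{-t}$, for all $w\in\mathcal W_d$ and all unit $v$,*
$$\frac1n\sum_iw_i\langle M_i,v\rangle\le\sqrt{\frac{\operatorname{tr}\Gamma}n}+8\sqrt{\frac{d\|\Gamma\|}n}+\sqrt{\frac{\Lambda t}n}\Big(3+\frac1{n\Lambda}\sum_iw_i^2\langle M_i,v\rangle^2\Big).$$

*Proof.* Apply Lemma 3.2 to $f_i=w_i\langle\cdot,v\rangle$, with $\sigma^2=n\Lambda$ and $s=\sqrt{t/(n\Lambda)}$, for $(w,v)$ in a finite set. Bound the expectation by Lemma 3.1. Then let the finite set increase to a dense set and use continuity. ∎

### 3.2 Bounds for bilinear forms

Let $\beta\ge1$ and $\nu>0$. Call a random $p\times p'$ matrix $Y$ *$(\beta,\nu)$-bounded* if $\mathbb E(\tilde u^\top Y\tilde v)^2\le\nu^2$ whenever $\|u\|_2,\|v\|_2\le1$. Here $\tilde u\sim N(u,I/\beta)$, $\tilde v\sim N(v,I/\beta)$ and $Y$ are independent.

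By Cauchy–Schwarz, $\mathbb E\langle z,u\rangle^2\langle z,v\rangle^2\le L^4\|u\|_2^2\|v\|_2^2$. So for deterministic $p\times p$ matrices $G,G'$,
$$Gzz^\top G'\ \text{ is }\ \big(\beta,\ L^2(1+p/\beta)\|G\|\|G'\|\big)\text{-bounded}.\tag{3.1}$$

**Proposition 3.4 (Product process).** *There is an absolute constant $C_0$ with the following property. Let $Y_1,\dots,Y_n$ be iid copies of a $(\beta,\nu)$-bounded matrix $Y$. With probability at least $1-2e^{-\beta}$, both statements below hold.*

*(i) For all $u,v$ there is a set $B$ with $|B|\le C_0\beta$ such that $\sum_{i\notin B}(u^\top Y_iv)^2\le Cn\nu^2\|u\|_2^2\|v\|_2^2$ and, for every $d>0$ and every $w\in\mathcal W_d$ vanishing on $B$,*
$$\Big|\frac1n\sum_iw_iu^\top Y_iv-u^\top\mathbb E[Y]v\Big|\le C\nu\sqrt{\frac{d+\beta}n}\,\|u\|_2\|v\|_2.$$

*(ii) For all $v$ there is a set $B$ with $|B|\le C_0\beta$ such that $\|\sum_{i\notin B}(Y_iv)^{\otimes2}\|\le Cn\nu^2\|v\|_2^2$.*

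The proof is in the Appendix. We will need it with $\beta$ much smaller than $p$.

## 4 Pre-processing & probabilistic arguments

### 4.1 The spectral filter

> **Algorithm 1: $\mathtt{Filter}(v_1,\dots,v_n;m)$**
>
> 1. Set $w:=(1,\dots,1)$.
> 2. While $\sum_i(1-w_i)<m$ and $\sum_iw_iv_i^{\otimes2}\ne0$: compute a leading unit eigenvector $u$ of this matrix, and replace each $w_i$ by $w_i(1-t\langle v_i,u\rangle^2)$. Here $t$ is the largest number that keeps $w$ in $\mathcal W_m$.
> 3. Return $w$.

Every pass except possibly the last sets a new weight to zero, so there are at most $m+1$ passes. We call $m$ the *budget* and $\frac1n\sum_iw_iv_i$ the *filtered mean*.

**Lemma 4.1.** *The output satisfies $\|\sum_iw_iv_i^{\otimes2}\|\le2\|\sum_{i\notin B}v_i^{\otimes2}\|$ for every $B$ with $|B|\le m/2$.*

*Proof.* Suppose this fails for some such $B$. Then the final matrix is nonzero, so the total discarded mass is $m$. Weights only decrease, so at every pass
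$$\sum_iw_i\langle v_i,u\rangle^2>2\sum_{i\notin B}w_i\langle v_i,u\rangle^2.$$
Thus more than half of the mass discarded in each pass comes from $B$. This forces $|B|>m/2$, a contradiction. ∎

An approximate eigenvector that attains half the top eigenvalue would only change the factor 2 to 4. Put $C_1:=2(C_0+1)$.

**Lemma 4.2 (Filtered means).** *On the event of Proposition 3.4, the following holds for every $v$. Let $\tilde v_i=Y_iv$ for all but at most $\beta$ indices. Let $G$ be any matrix with $\|G\|,\|G^{-1}\|\le2$, and let $w=\mathtt{Filter}((G\tilde v_i)_i;C_1\beta)$. Then*
$$\Big\|\frac1n\sum_iw_i\tilde v_i^{\otimes2}\Big\|\le C\nu^2\|v\|_2^2,\qquad\Big\|\frac1n\sum_iw_i\tilde v_i-\mathbb E[Y]v\Big\|_2\le C\nu\sqrt{\frac\beta n}\,\|v\|_2.$$

*Proof.* For the first bound, apply Lemma 4.1 to the union of the altered indices and the set in Proposition 3.4(ii).

For the second, fix a unit $u$. Let $B'$ be the union of the altered indices and the set in Proposition 3.4(i). By Cauchy–Schwarz and the first bound,
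$$\frac1n\sum_{i\in B'}w_i|\langle\tilde v_i,u\rangle|\le C\nu\sqrt{\beta/n}\,\|v\|_2.$$
The weights $w_i\mathbf 1_{i\notin B'}$ lie in $\mathcal W_{2C_1\beta}$, and Proposition 3.4(i) bounds the remaining sum. ∎

### 4.2 Initialization

Let $q:=\mathtt{Filter}((\tilde x_i)_i;C_1(p+k))$, and solve the linear program
$$b_0\in\arg\min_b\sum_iq_i|\tilde y_i-\langle\tilde x_i,b\rangle|.\tag{4.1}$$

**Lemma 4.3.** *Under (1.2), with probability at least $1-5e^{-k}$, we have $\|b_0-b^*\|_\Sigma\le CL^4\mu\sqrt{n\operatorname{tr}\Xi}$.*

*Proof.* Condition (1.2) implies $n\ge\mathsf CL^4\kappa(p+k)$. Put $e:=b_0-b^*$, $t_i:=\langle x_i,e\rangle$ and $\theta:=\sqrt{n\operatorname{tr}\Xi}$.

**STEP 1.** The number of $i$ with $\|\xi_ix_i\|_2>\theta$ is binomial with mean at most one. It exceeds $3k$ with probability at most $e^{2-3k}\le e^{-k}$. Outside that event, the union $J$ of these indices and $\mathcal O$ has size at most $4k$.

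Take $\beta=p+k$, and work on the events of Proposition 3.4 for $Y=x$, with $\nu=2\sqrt\lambda$, and for $Y=zz^\top$, with $\nu=2L^2$. Lemma 4.2 gives $\sum_iq_i\tilde x_i^{\otimes2}\preceq Cn\kappa\Sigma$. Hence
$$\sum_{i\in J}q_i|\langle\tilde x_i,e\rangle|\le C\sqrt{\kappa kn}\,\|e\|_\Sigma.\tag{4.2}$$
Let $B$ be the set in Proposition 3.4(i) for $zz^\top$ and $u=v=\Sigma^{1/2}e$. Put $q_i':=q_i\mathbf 1_{i\notin B\cup J}$. For $\mathsf C$ large, $\sum_iq'_it_i^2\ge n\|e\|_\Sigma^2/2$ and $\sum_iq_i't_i^4\le CnL^4\|e\|_\Sigma^4$. Hölder's inequality then gives
$$\sum_{i\notin J}q_i|t_i|\ge cnL^{-2}\|e\|_\Sigma.\tag{4.3}$$

**STEP 2.** For $i\notin J$ we have $|\xi_it_i|\le\theta\mu\|e\|_\Sigma$, and therefore
$$|\xi_i-t_i|-|\xi_i|\ge|t_i|-2\min\{|t_i|,|\xi_i|\}\ge|t_i|-2\sqrt{\theta\mu\|e\|_\Sigma}.$$
For $i\in J$, the losses at $b_0$ and $b^*$ differ by at most $|\langle\tilde x_i,e\rangle|$. Optimality of $b_0$, (4.2) and (4.3) yield
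$$0\ge\big(cL^{-2}-C\sqrt{\kappa k/n}\big)\|e\|_\Sigma-2\sqrt{\theta\mu\|e\|_\Sigma}.$$
The bracket is at least $cL^{-2}/2$, and the claim follows. ∎

### 4.3 The good event

Call a symmetric matrix $S$ a *preconditioner* if $\|\Sigma^{-1}S-I\|\le1/5$. It may depend on the data in any way.

> **Set-up 1.** Grant (1.2), and put
> $$m:=\lceil C_\star k/\tau^2\rceil,\qquad\gamma:=\sqrt{k/m},\qquad\eta:=L^2(1+p/k)\sqrt{m/n}.$$
> Here $C_\star\ge\max\{C_1,64\}$ is a large absolute constant on which no constant $C$ below depends. Taking $\mathsf C\ge4C_\star^2$ in (1.2) gives
> $$\sqrt\kappa\,\eta\le\gamma\le\tau/\sqrt{C_\star}.\tag{4.4}$$
> Fix $a\in\{0,\frac12,1\}$. If $a=0$, let $(A,P):=(I,I/\lambda)$. If $a>0$, let $(A,P):=(S^{-a},S^{-1})$ for a preconditioner $S$. For $b\in\mathbb R^p$ define
> $$s_i(b):=(\tilde y_i-\langle\tilde x_i,b\rangle)\tilde x_i,\qquad w(b):=\mathtt{Filter}((As_i(b))_i;m),$$
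> $$g(b):=\frac1n\sum_iw_i(b)s_i(b),\qquad\zeta(b):=g(b)+\Sigma(b-b^*).$$
> For the analysis, fix a deterministic matrix $H\neq0$ and put
> $$N:=\Sigma^{1-a},\quad\Gamma_a:=\Sigma^{-a}\Xi\Sigma^{-a},\quad V_H:=HVH^\top,\quad\alpha:=\|HN^{-1}\|,$$
> $$r:=\sqrt{(\operatorname{tr}\Gamma_a+m\|\Gamma_a\|)/n},\qquad\Lambda:=\alpha^2r^2n/m.$$

If $\Xi=0$, let $r$ instead be any positive number. The algorithm does not use $r$, so we may let $r\downarrow0$ at the end.

Set $\omega:=\sqrt\lambda,\ 1,\ \mu$ for $a=0,\ \frac12,\ 1$ respectively. Then $\|\Sigma^{1/2-a}\|\le\omega$ and, for all $e$,
$$\|Ne\|_2\le\omega\|e\|_\Sigma\le\sqrt\kappa\,\|Ne\|_2.\tag{4.5}$$
A preconditioner satisfies $\|S^{-1}\Sigma-I\|\le1/4$. The symmetric matrix $\Sigma^{1/2}S^{-1}\Sigma^{1/2}$ is similar to $S^{-1}\Sigma$, so its spectrum lies in $[3/4,5/4]$. In particular $S\succ0$. It follows that $A\Sigma^a$ and its inverse have norm at most 2, and that for $a>0$,
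$$F:=NS^{-1}\Sigma N^{-1}\quad\text{satisfies}\quad\|F-I\|\le1/4.\tag{4.6}$$

**Lemma 4.4.** *There is an event $\mathcal E$, determined by the clean sample and of probability at least $1-10e^{-k}$, on which the following hold for every preconditioner.*

**(BD)** $\ \omega\|b_0-b^*\|_\Sigma\le Cn^2r$.

**(SP)** *For every $b$, with $e=b-b^*$,*
$$\Big\|\frac1n\sum_iw_i(b)(\Sigma^{-a}s_i(b))^{\otimes2}\Big\|\le\frac{Cn}m\,(r+\eta\omega\|e\|_\Sigma)^2,\qquad\|\Sigma^{-a}\zeta(b)\|_2\le C(r+\eta\omega\|e\|_\Sigma).$$

**(PP)** *For all $u,e$ there is a set $B$ with $|B|\le C_0k$ such that, for all $w\in\mathcal W_{2m}$ vanishing on $B$,*
$$\frac1n\sum_{i\notin B}\langle x_i,u\rangle^2\langle x_i,e\rangle^2\le\frac{Cn}m\,\eta^2\|u\|_\Sigma^2\|e\|_\Sigma^2,$$
$$\Big|\frac1n\sum_iw_i\langle x_i,u\rangle\langle x_i,e\rangle-\langle u,\Sigma e\rangle\Big|\le C\eta\|u\|_\Sigma\|e\|_\Sigma.$$

**(MP)** *With $M_i:=H\Sigma^{-1}\xi_ix_i$, for all $w\in\mathcal W_{2m}$ and all unit $v$,*
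$$\frac1n\sum_iw_i\langle M_i,v\rangle\le\sqrt{\frac{\operatorname{tr}V_H}n}+12\sqrt{\frac{m\|V_H\|}n}+\gamma\alpha r\Big(3+\frac1{n\Lambda}\sum_iw_i^2\langle M_i,v\rangle^2\Big).$$

*Proof.* (BD) follows from Lemma 4.3, because $\operatorname{tr}\Xi\le\lambda^{2a}nr^2$, $\omega\mu\lambda^a\le\kappa$ and $L^4\kappa\le n$.

For (SP), put $\beta:=m/C_1\ge k$, $\nu_1:=r\sqrt{n/m}$ and $\nu_2:=\eta\omega\sqrt{n/m}$. Consider the $p\times(p+1)$ matrix and the vector
$$Y:=\Sigma^{-a}x\,\big(\xi/\nu_1,\ z^\top/\nu_2\big),\qquad v:=(\nu_1,\,-\nu_2\Sigma^{1/2}e).$$
Then $Y_iv=\Sigma^{-a}s_i(b)$ for $i\notin\mathcal O$, and $\mathbb E[Y]v=-\Sigma^{1-a}e$. Also $\|v\|_2\le\sqrt{n/m}\,(r+\eta\omega\|e\|_\Sigma)$. The matrix $Y$ does not depend on $b$. It is $(\beta,C)$-bounded, since its smoothed second moments are at most
$$\frac{4(\|\Gamma_a\|+\operatorname{tr}\Gamma_a/\beta)}{\nu_1^2}+\frac{2L^4\omega^2(1+p/\beta)^2}{\nu_2^2}\le4C_1+2.$$
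Now apply Lemma 4.2 with $G=A\Sigma^a$.

(PP) is Proposition 3.4(i) for $Y=zz^\top$, with $\beta=k$ and $\nu=L^2(1+p/k)=\eta\sqrt{n/m}$.

(MP) is Proposition 3.3 with $d=2m$ and $t=k$. Indeed $\|V_H\|\le\alpha^2\|\Gamma_a\|\le\Lambda$ and $\sqrt{\Lambda k/n}=\gamma\alpha r$.

The four failure probabilities add up to at most $(5+2+2+1)e^{-k}$. ∎

## 5 Filtered descent & deterministic arguments

> Throughout this section we use Set-up 1 and assume that $\mathcal E$ occurs. We put $b_{t+1}:=b_t+Pg(b_t)$, $e_t:=b_t-b^*$ and $T:=\lceil\kappa\gamma^{-1}\log n\rceil$.

### 5.1 Reaching a neighborhood of $b^*$

We compare the gradient error with the population gradient $\Sigma e$ itself. This costs $\sqrt\kappa$, whereas passing through $\|e\|_2$ would cost $\kappa$. It is the reason that (1.2) contains $\kappa$ rather than $\kappa^2$.

**Lemma 5.1.** *For all $t\ge T$, $\ \omega\|e_t\|_\Sigma\le C\sqrt\kappa\,r$.*

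*Proof.* Write $\zeta_t:=\zeta(b_t)$. By (SP), (4.4) and (4.5), for $C_\star$ large,
$$\|\Sigma^{-a}\zeta_t\|_2\le Cr+C\gamma\|Ne_t\|_2\le Cr+\tfrac14\|Ne_t\|_2.\tag{5.1}$$
Note also that $T\ge8\kappa\log n$.

**Case 1: $a=0$.** Expand the square, and use $\Sigma\preceq\lambda I$ and then (5.1):
$$\|e_{t+1}\|_\Sigma^2\le\|e_t\|_\Sigma^2+\frac{\|\zeta_t\|_2^2-\|\Sigma e_t\|_2^2}\lambda\le\Big(1-\frac1{2\kappa}\Big)\|e_t\|_\Sigma^2+\frac{Cr^2}\lambda.$$
So $\lambda\|e_t\|_\Sigma^2\le n^{-4}\lambda\|e_0\|_\Sigma^2+C\kappa r^2$ for $t\ge T$. Now use (BD).

**Case 2: $a>0$.** Here $Ne_{t+1}=(I-F)Ne_t+F\Sigma^{-a}\zeta_t$. By (4.6) and (5.1),
$$\|Ne_{t+1}\|_2\le\tfrac9{16}\|Ne_t\|_2+Cr.$$
By (BD) and (4.5), $\|Ne_t\|_2\le Cr$ for $t\ge T$. Apply (4.5) once more. ∎

### 5.2 The gradient error near $b^*$

The filter has budget $m$, but in any one direction only $O(k)$ points are exceptional. Their effect is therefore smaller than $r$ by the factor $\gamma=\sqrt{k/m}$.

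**Lemma 5.2.** *If $e=b-b^*$ satisfies $\eta\omega\|e\|_\Sigma\le r$, then*
$$\|H\Sigma^{-1}\zeta(b)\|_2\le\sqrt{\frac{\operatorname{tr}V_H}n}+12\sqrt{\frac{m\|V_H\|}n}+C\alpha\big(\gamma r+\eta\omega\|e\|_\Sigma\big).$$

*Proof.* Fix a unit $v$ and put $u:=\Sigma^{-1}H^\top v$. Then $\|\Sigma^au\|_2\le\alpha$ and $\|u\|_\Sigma\le\omega\alpha$. Write $w=w(b)$ and $s_i=s_i(b)$. By (SP),
$$\sum_iw_i\langle s_i,u\rangle^2\le Cn\Lambda.\tag{5.2}$$
Take $B$ from (PP) for $(u,e)$. Let $B':=B\cup\mathcal O$ and $w_i':=w_i\mathbf 1_{i\notin B'}$. Since $|B'|\le(C_0+1)k\le m$, we have $w'\in\mathcal W_{2m}$. For $i\notin B'$,
$$\langle M_i,v\rangle=\langle s_i,u\rangle+\langle x_i,u\rangle\langle x_i,e\rangle.\tag{5.3}$$
Consequently
$$\langle u,\zeta(b)\rangle=\frac1n\sum_{i\in B'}w_i\langle s_i,u\rangle+\Big[\langle u,\Sigma e\rangle-\frac1n\sum_iw'_i\langle x_i,u\rangle\langle x_i,e\rangle\Big]+\frac1n\sum_iw_i'\langle M_i,v\rangle.$$
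By (5.2) and Cauchy–Schwarz, the first term is at most $C\sqrt{k\Lambda/n}=C\gamma\alpha r$. By (PP), the second is at most $C\alpha\eta\omega\|e\|_\Sigma$.

For the third term, (5.2), (5.3) and the first bound in (PP) give $\sum_i(w_i')^2\langle M_i,v\rangle^2\le Cn\Lambda$. So (MP) bounds it by
$$\sqrt{\operatorname{tr}V_H/n}+12\sqrt{m\|V_H\|/n}+C\gamma\alpha r.$$
Take the supremum over $v$. ∎

## 6 Master algorithm

The weights are recomputed at every step, so the iterates need not converge. The average of their filtered gradients does tend to zero. Averaging therefore turns Lemma 5.2 into a bound on the estimator, with the same leading constant.

> **Algorithm 2: $\mathtt{Averaged\text{-}Regression}(k,\tau,\mu,\lambda,A,P)$**
>
> 1. Set $m:=\lceil C_\star k/\tau^2\rceil$ and $T:=\lceil\kappa\sqrt{m/k}\,\log n\rceil$.
> 2. Compute $b_0$ from (4.1).
> 3. For $t=0,\dots,2T-1$: compute $w:=\mathtt{Filter}((As_i(b_t))_i;m)$, and set $b_{t+1}:=b_t+\frac1nP\sum_iw_is_i(b_t)$.
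> 4. Return $\hat b:=\frac1T\sum_{t=T}^{2T-1}b_t$.

After the initialization, the algorithm computes $O(\kappa k\tau^{-3}\log n)$ leading eigenvectors. By (1.2), this number is $O(n\log n)$.

**Theorem 6.1.** *In Set-up 1, on the event $\mathcal E$, Algorithm 2 satisfies*
$$\|H(\hat b-b^*)\|_2\le\sqrt{\frac{\operatorname{tr}V_H}n}+\frac{\mathsf C}\tau\sqrt{\frac{\|V_H\|k}n}+\alpha\Big(\tau\sqrt{\frac{\operatorname{tr}\Gamma_a}n}+\mathsf C\sqrt{\frac{\|\Gamma_a\|k}n}\Big).$$

*Proof.* The updates telescope:
$$\bar g:=\frac1T\sum_{t=T}^{2T-1}g(b_t)=\frac1TP^{-1}(e_{2T}-e_T).$$
For every $e$ we have $\|\Sigma^{-a}P^{-1}e\|_2\le2\sqrt\kappa\,\omega\|e\|_\Sigma$. For $a=0$ this follows from $\|e\|_2\le\mu\|e\|_\Sigma$. For $a>0$ it follows from $\Sigma^{-a}S=F^{-1}N$, (4.5) and (4.6). Lemma 5.1 now gives
$$\|\Sigma^{-a}\bar g\|_2\le C\kappa r/T\le C\gamma r.$$
Lemma 5.1 and (4.4) also give $\eta\omega\|e_t\|_\Sigma\le C\gamma r\le r$ for $t\ge T$. So Lemma 5.2 applies to each term of the sum in
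$$H(\hat b-b^*)=\frac1T\sum_{t=T}^{2T-1}H\Sigma^{-1}\zeta(b_t)-HN^{-1}\Sigma^{-a}\bar g.$$
We obtain
$$\|H(\hat b-b^*)\|_2\le\sqrt{\operatorname{tr}V_H/n}+12\sqrt{m\|V_H\|/n}+C\gamma\alpha r.$$
Finally, $\gamma r\le\gamma\sqrt{\operatorname{tr}\Gamma_a/n}+\sqrt{k\|\Gamma_a\|/n}$. Choose $C_\star$ large enough that $C\gamma\le\tau$, and then choose $\mathsf C$. ∎

### 6.1 Adaptation to $\Sigma$

It remains to compute a preconditioner. We may reuse the same sample, since $\mathcal E$ is uniform over preconditioners.

**Proposition 6.2.** *Under (1.2), with probability at least $1-2e^{-k}$, a preconditioner can be computed in time $(2\kappa)^{O(p)}\mathrm{poly}(n)$.*

*Proof.* Let $h(v)$ be the filtered mean of $(\langle\tilde x_i,v\rangle\tilde x_i)_i$ with budget $C_1(p+k)$. Apply Lemma 4.2 to $Y=xz^\top$ and the vector $\Sigma^{1/2}v$, using (3.1). For all $v$,
$$\|h(v)-\Sigma v\|_2\le CL^2\sqrt{\lambda(p+k)/n}\,\|v\|_\Sigma\le0.01\|\Sigma v\|_2.$$
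Let $\mathcal N$ be a $1/(100\kappa)$-net of the unit sphere, of size $(2\kappa)^{O(p)}$. Find a symmetric $S$ with $\|S\|\le\lambda$ and $\|Sv-h(v)\|_2\le0.02\|h(v)\|_2$ for all $v\in\mathcal N$. This is a convex problem, and $\Sigma$ is feasible.

Any solution satisfies $\|(S-\Sigma)v\|_2\le0.04\|\Sigma v\|_2$ on $\mathcal N$. Every unit $u$ has $\|\Sigma u\|_2\ge\lambda/\kappa$, so approximating $u$ from $\mathcal N$ gives
$$\|(S-\Sigma)u\|_2\le(0.04\cdot1.01+0.02)\|\Sigma u\|_2.$$
Hence $\|S\Sigma^{-1}-I\|\le1/5$, and transposition finishes the proof. ∎

**Proposition 6.3.** *Under (1.5), with probability at least $1-4e^{-\ell}$, a preconditioner can be computed in polynomial time.*

*Proof.* Rescale so that $\lambda=1$. Within this proof, increase $L$ until (1.5) is an equality. Assumption 1 still holds, and $L$ is now known. Put
$$d:=p\log(2p)+\ell,\qquad\varrho:=\frac{L^2(p\ell d)^{1/4}}{\sqrt n}=\frac1{\kappa\sqrt{\mathsf C}},\qquad\Delta:=L^2\sqrt{\frac dn},\qquad R^2:=\frac{L^4p}\varrho.$$
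Since $\ell\ge\log(2p)$, direct substitution gives
$$\Delta\le2\varrho,\qquad R^2\log(2p)\le n\Delta,\qquad\ell\Delta^2R^2/n=\varrho^3.\tag{6.1}$$
Let $\bar x:=x\min\{1,R/\|x\|_2\}$ and $\bar\Sigma:=\mathbb E\bar x^{\otimes2}$. Let $c_i$ be the observed $\tilde x_i$ clipped in the same way, and set $S(q):=\frac1n\sum_iq_ic_i^{\otimes2}$. For unit $v$ we have $\mathbb E\|x\|_2^2\langle x,v\rangle^2\le L^4p$. Therefore
$$\|\Sigma-\bar\Sigma\|\le L^4p/R^2=\varrho.$$

**STEP 1.** We show that, with probability at least $1-2e^{-\ell}$, some $q^*\in\mathcal W_{C_2\ell}$ has $\|S(q^*)-\bar\Sigma\|\le C\Delta$, where $C_2$ is absolute.

For symmetric $Q$ of nuclear norm at most one, put $X_i(Q):=\bar x_i^\top Q\bar x_i$. Minkowski's inequality gives $\mathbb EX_i(Q)^2\le L^4$. By (F6) and (6.1), $\mathbb E\sup_Q\sum_i\varepsilon_iX_i(Q)\le Cn\Delta$. Let $\theta:=n\Delta/\ell$, and define
$$\varphi_1(t):=\theta\psi(t/\theta),\qquad\varphi_2(t):=\min\{(|t|-\theta/2)_+,\ \theta/2\}.$$
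By (F1) and (F2), with the stated probability,
$$\sum_i\varphi_j(X_i(Q))\le n\,\mathbb E\varphi_j(X_1(Q))+Cn\Delta\qquad\text{for all }Q\text{ and }j=1,2.$$
Both $|\varphi_1(t)-t|$ and $\varphi_2(t)$ are at most $t^2/\theta$, and $L^4/\theta\le\Delta$. The case $j=2$ thus shows that at most $C\ell$ indices have $|X_i(Q)|>\theta$. Let $q_i=0$ on these indices and on $\mathcal O$, and $q_i=1$ elsewhere. Then $q\in\mathcal W_{C_2\ell}$, and the case $j=1$ gives
$$\operatorname{tr}\big(Q(S(q)-\bar\Sigma)\big)\le C\Delta+C_2\ell\theta/n\le C\Delta.$$
The left side is affine in $q$ and linear in $Q$. By the minimax theorem, one $q^*\in\mathcal W_{C_2\ell}$ works for all $Q$.

**STEP 2.** Let $h_j$ be the filtered mean of $(\langle c_i,c_j\rangle c_i)_i$ with budget $C_1(p+\ell)$. The matrix $\bar x^{\otimes2}$ is $(p+\ell,2L^2)$-bounded. By Lemma 4.2, with probability at least $1-2e^{-\ell}$, we have $\|h_j-\bar\Sigma c_j\|_2\le C\Delta R$ for all $j$.

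The algorithm solves the convex program
$$\min_{q\in\mathcal W_{C_2\ell}}\ \max_{j\le n}\|S(q)c_j-h_j\|_2$$
to additive accuracy $\Delta R$, and returns $S:=S(q)$. The objective at $q^*$ is at most $C\Delta R$. Hence $D:=S(q)-S(q^*)$ satisfies $\|Dc_j\|_2\le C\Delta R$ for all $j$.

**STEP 3.** Let $v$ be a unit eigenvector of $D$ with $|v^\top Dv|=\|D\|$. Then $\|D\|\,|\langle v,c_j\rangle|\le\|Dc_j\|_2\le C\Delta R$. Therefore
$$\|D\|^3\le\frac1n\sum_j|q_j-q_j^*|\,\|D\|^2\langle v,c_j\rangle^2\le\frac{C\ell\Delta^2R^2}n=C\varrho^3.$$
Altogether $\|S-\Sigma\|\le C\varrho$. So $\|\Sigma^{-1}S-I\|\le C\kappa\varrho\le1/5$ for $\mathsf C$ large. ∎

**Proof of Theorems 1.1 and 1.2.** Apply Theorem 6.1 with the following choices.

| Claim | $a$ | $H$ | $\Gamma_a$ | $\alpha$ |
|---|---|---|---|---|
| Theorem 1.1(i) | $0$ | $I$ | $\Xi$ | $\le\mu^2$ |
| Theorem 1.1(ii) | $1$ | $I$ | $V$ | $1$ |
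| Theorem 1.2, part (i) | $0$ | $\Sigma^{1/2}$ | $\Xi$ | $\le\mu$ |
| Theorem 1.2, part (ii) | $1/2$ | $\Sigma^{1/2}$ | $\Sigma^{-1/2}\Xi\Sigma^{-1/2}$ | $1$ |

When $a>0$, take $S$ from Proposition 6.2, or from Proposition 6.3 under (1.5). The total failure probability is at most $12e^{-k}+4e^{-\ell}\le\delta$. ∎

## 7 Appendix

### 7.1 Proof of Lemma 3.1

Put $\mathsf a:=\sqrt{n\operatorname{tr}\Gamma}$ and $\mathsf b:=\sqrt{nd\|\Gamma\|}$. Let $\mathcal U:=\{\sum_iw_iM_i:w\in\mathcal W_d\}$ and $D:=\max_{u\in\mathcal U}\|u\|_2$. Since $\sum_i(1-w_i)^2\le d$, for any fixed $v$,
$$\mathbb E\max_{u\in\mathcal U}\langle u,v\rangle\le\mathbb E\sum_i\langle M_i,v\rangle+\sqrt d\ \mathbb E\Big(\sum_i\langle M_i,v\rangle^2\Big)^{1/2}\le\mathsf b\|v\|_2.\tag{7.1}$$

**STEP 1.** We separate the diagonal of the Gram matrix and apply the usual decoupling argument [20] to the rest. Let $(M_j')$ be an independent copy of $(M_j)$. Put
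$$G_{ij}:=\langle M_i,M_j\rangle\mathbf 1_{i\ne j},\qquad G'_{ij}:=\langle M_i,M'_j\rangle.$$
The map $\Phi(G):=\max_{w\in\mathcal W_d}w^\top Gw$ is convex and positively homogeneous, and $D^2\le\sum_i\|M_i\|_2^2+\Phi(G)$.

For a set $J$ of indices, let $G_J$ keep the entries of $G$ in $J\times J^c$ and set the others to zero. For uniformly random $J$ we have $G=4\mathbb E_JG_J$. For fixed $J$, the matrix $G_J$ has the same law as
$$G'_J=\mathbb E\big[G'\mid(M_i)_{i\in J},(M'_j)_{j\notin J}\big].$$
Two applications of Jensen's inequality give $\mathbb E\Phi(G)\le4\mathbb E\Phi(G')$. Hence
$$\mathbb ED^2\le\mathsf a^2+4\,\mathbb E\max_{u\in\mathcal U,\,w\in\mathcal W_d}\sum_jw_j\langle u,M_j'\rangle.\tag{7.2}$$

**STEP 2.** Condition on $(M_i)$. For $\theta>0$ and $w\in\mathcal W_d$,
$$\sum_jw_j\langle u,M'_j\rangle\le\sum_j\langle u,M_j'\rangle+d\theta+\sum_j(|\langle u,M_j'\rangle|-\theta)_+.$$
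Use $(|t|-\theta)_+\le t^2/(4\theta)$ and (F1). Writing $\mathbb E'$ for the conditional expectation, the maximum in (7.2) has conditional mean at most
$$d\theta+\frac{n\|\Gamma\|D^2}{4\theta}+\mathbb E'\max_{u\in\mathcal U}\Big\langle u,\sum_jM_j'\Big\rangle+2\,\mathbb E'\max_{u\in\mathcal U}\Big\langle u,\sum_j\varepsilon_jM_j'\Big\rangle.$$
The infimum over $\theta$ of the first two terms is $\mathsf bD$. Both $\sum_jM'_j$ and $\sum_j\varepsilon_jM_j'$ are independent of $\mathcal U$ and have expected norm at most $\mathsf a$. By (7.1), the last two terms have total expectation at most $3\mathsf{ab}$.

Therefore $(\mathbb ED)^2\le\mathsf a^2+4\mathsf b\,\mathbb ED+12\mathsf{ab}$. This gives $(\mathbb ED-2\mathsf b)^2\le(\mathsf a+6\mathsf b)^2$, so $\mathbb ED\le\mathsf a+8\mathsf b$. ∎

### 7.2 Proof of Lemma 3.2

For $s\ge0$ put
$$\phi_s(u):=\frac u{1+su_+},\qquad Z_s:=\max_{f\in\mathcal F}\sum_i\phi_s(f_i(X_i)).$$
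We will use the elementary relations
$$|\phi_s(u)|\le|u|,\qquad s\phi_s\le1,\qquad\partial_s\phi_s=-(\phi_s)_+^2,\qquad u\le\phi_s(u)+su^2.$$
For $s>0$ let $U_s:=sZ_s/2\le n/2$ and $\Psi(s):=\frac2s\log\mathbb Ee^{U_s}$.

On compact subsets of $(0,\infty)$, both $s\mapsto Z_s$ and $s\mapsto e^{U_s}$ are Lipschitz with deterministic constants. So $\Psi$ is locally Lipschitz. By Fubini's theorem, for almost every $s$ the derivative $\dot Z_s$ exists almost surely. For such $s$,
$$\Psi'(s)=\frac{2s^{-2}\operatorname{Ent}(e^{U_s})+\mathbb E[e^{U_s}\dot Z_s]}{\mathbb Ee^{U_s}}.\tag{7.3}$$

Fix such an $s$, and let $f^*$ attain the maximum in $Z_s$. The smooth function $s'\mapsto\sum_i\phi_{s'}(f_i^*(X_i))$ lies below $Z_{s'}$ and touches it at $s$. Hence
$$\dot Z_s=-\sum_i\phi_s(f_i^*(X_i))_+^2.$$
If $X_i$ is replaced by an independent copy $X_i'$, then evaluating the new maximum at $f^*$ gives
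$$(Z_s-Z_s^{(i)})_+\le\phi_s(f_i^*(X_i))_++|f_i^*(X_i')|.$$
Since $f^*$ does not depend on the $X_i'$,
$$\sum_i\mathbb E\big[(Z_s-Z_s^{(i)})_+^2\mid X_1,\dots,X_n\big]\le2(\sigma^2-\dot Z_s).$$
By (F3), $\operatorname{Ent}(e^{U_s})\le\frac{s^2}2\mathbb E[e^{U_s}(\sigma^2-\dot Z_s)]$. The terms containing $\dot Z_s$ cancel in (7.3), leaving $\Psi'(s)\le\sigma^2$.

Next, $\Psi(s)\le\mathbb E[\frac2s(e^{U_s}-1)]$. The integrand tends to $Z_0$ as $s\downarrow0$, and it is dominated by $e^{n/2}\sum_{f,i}|f_i(X_i)|$. Thus $\limsup_{s\downarrow0}\Psi(s)\le\mathbb EZ_0$, and so $\Psi(s)\le\mathbb EZ_0+s\sigma^2$ for all $s>0$.

Markov's inequality now gives $Z_s\le\mathbb EZ_0+s\sigma^2+2t/s$ with probability at least $1-e^{-t}$. The inequality $u\le\phi_s(u)+su^2$ finishes the proof. ∎

### 7.3 Proof of Proposition 3.4

By homogeneity we may take $\|u\|_2,\|v\|_2\le1$. Put $\theta:=\nu\sqrt{n/\beta}$, $t_i:=u^\top Y_iv/\theta$ and $\tilde t_i:=\tilde u^\top Y_i\tilde v/\theta$. Let $\rho$ be the law of $(\tilde u,\tilde v)$, and let $\rho_0$ be that law for $u=v=0$. Then
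$$\mathsf{KL}(\rho\|\rho_0)\le\beta,\qquad\mathbb E_\rho\tilde t_i=t_i,\qquad n\,\mathbb E\,\mathbb E_\rho\tilde t_1^{\,2}\le\beta.$$

**STEP 1.** For all real $t$ we have $e^{\psi(t)^2}\le1+2t^2$ and $e^{\psi(t)}\le1+t+t^2$. Apply (F4) to $\psi(\tilde t\,)^2$ and to $\psi(\tilde t\,)$, and use both $u$ and $-u$. With probability at least $1-2e^{-\beta}$, for all $u,v$,
$$\sum_i\mathbb E_\rho\psi(\tilde t_i)^2\le4\beta,\qquad\Big|\sum_i\mathbb E_\rho\psi(\tilde t_i)-n\mathbb Et_1\Big|\le3\beta.$$
Let $\chi_i:=\min\{\mathbb E_\rho\tilde t_i^{\,2},1\}$. By (F5), $\sum_i\chi_i\le C\beta$. Jensen's inequality gives $\psi(t_i)^2\le\chi_i$. The bounds $|\psi|\le1$ and $|\psi(t)-t|\le t^2$ give $|\psi(t_i)-\mathbb E_\rho\psi(\tilde t_i)|\le2\chi_i$. Hence
$$\sum_i\psi(t_i)^2\le C\beta,\qquad\Big|\sum_i\psi(t_i)-n\mathbb Et_1\Big|\le C\beta.\tag{7.4}$$

**STEP 2: proof of (i).** Let $B:=\{i:|t_i|>1\}$. The first bound in (7.4) gives $|B|\le C\beta$ and $\theta^2\sum_{i\notin B}t_i^2\le Cn\nu^2$. If $w\in\mathcal W_d$ vanishes on $B$, then by Cauchy–Schwarz,
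$$\Big|\sum_iw_it_i-\sum_i\psi(t_i)\Big|=\Big|\sum_i(1-w_i)\psi(t_i)\Big|\le C\sqrt{d\beta}.$$
Combine this with the second bound in (7.4), and multiply by $\theta/n$.

**STEP 3: proof of (ii).** Fix $Q\succeq0$ with trace one. Let $u\sim N(0,Q)$ and $\sigma_i:=(Y_iv)^\top Q(Y_iv)$. Rescaling (7.4) gives
$$\sum_i\psi(u^\top Y_iv/\theta)^2\le C\beta(1+\|u\|_2^2).$$
Average over $u$ and use (F5). This gives $\sum_i\min\{\sigma_i/\theta^2,1\}\le C_3\beta$ for an absolute $C_3$. So the weights $w_i:=\mathbf 1\{\sigma_i\le\theta^2\}$ lie in $\mathcal W_{C_3\beta}$ and satisfy $\sum_iw_i\sigma_i\le C_3n\nu^2$.

The last sum is bilinear in $(w,Q)$. By the minimax theorem, one $w\in\mathcal W_{C_3\beta}$ satisfies this bound for all $Q$. Take $B:=\{i:w_i<1/2\}$. ∎

### 7.4 Proof of Proposition 1.3

Let $v$ be a unit eigenvector of $\Sigma$ for its smallest eigenvalue $\lambda_0$. Put
$$x_0:=\sqrt{\lambda_0}\,v,\qquad\Delta:=\sqrt{\pi\|V\|}\,v,\qquad y_0:=\langle x_0,b^*+\Delta/\pi\rangle.$$
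Let $\mathbf P_1$ be the mixture that gives weight $1-\pi$ to $\mathbf P_0$ and weight $\pi/2$ to each of the atoms $\pm(y_0,x_0)$.

The matrix $\Sigma_1=(1-\pi)\Sigma+\pi x_0^{\otimes2}$ commutes with $\Sigma$. It satisfies $\Sigma/2\preceq\Sigma_1\preceq\Sigma$ and $\Sigma_1v=\lambda_0v$. Under $\mathbf P_1$, the fourth moment of $\langle x,u\rangle$ is at most $L^4\|u\|_\Sigma^4\le4L^4(u^\top\Sigma_1u)^2$. The mean of $(y-\langle x,b^*\rangle)x$ under $\mathbf P_1$ is $\lambda_0\Delta=\Sigma_1\Delta$, so the regression vector of $\mathbf P_1$ is $b^*+\Delta$.

Bounding the two mixture components separately gives
$$\Sigma^{-1}\Xi_1\Sigma^{-1}\preceq2V+2L^4\pi\|V\|I+\|V\|v^{\otimes2}.$$
Since $\|\Sigma_1^{-1}\Sigma\|\le2$, the bounds on $V_1$ follow.

We claim that, under $\mathbf P_1$ and a suitable adversary, the law of the observed sample dominates $2\delta\,\mathbf P_0^{\otimes n}$. If $\pi=\epsilon/2$, then with probability at least $1/2\ge2\delta$ at most $\epsilon n$ atoms are drawn, and the adversary replaces them by fresh draws from $\mathbf P_0$. Otherwise, no atom is drawn with probability $(1-\pi)^n\ge e^{-2\pi n}=2\delta$. This proves the claim.

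Suppose an estimator has error less than $\|\Delta\|_2/2$ with probability at least $1-\delta$ under $\mathbf P_0^{\otimes n}$. Then under the contaminated $\mathbf P_1$ its error exceeds $\|\Delta\|_2/2$ with probability at least $2\delta(1-\delta)>\delta$. ∎
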